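\documentclass[10pt,a4paper]{article}

\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\J}{\bm{J}}
\newcommand{\B}{\bm{B}}
\newcommand{\Bh}{\hat{\bm{B}}}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title{Learning binary vectors with a potential:\\ an upper bound beyond replica symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
We consider the estimation of a hidden direction in $N$ dimensions from
$\alpha N$ examples, with or without labels, by the ground state or a
thermal sample of a separable cost function. We prove one bound on the
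performance of all such rules. It requires neither convexity nor replica
symmetry, it applies to discrete weights, and it is given by an explicit
scalar problem which does not involve the cost function. For a binary
direction the bound lies strictly below the overlap of the best binary
vector, unless the log-likelihood is linear. This proves, with a gap
uniform over potentials and temperatures, a prediction that Copelli, Van
den Broeck and Opper drew from a replica symmetric calculation. Near the
retarded learning transition of a prolate Gaussian distribution, every
potential on the hypercube loses a diverging factor against the clipped
principal component. More generally, a cost function can reproduce a
Bayesian decision only if that decision is on average proportional to the
posterior mean. This excludes maximum likelihood detection, subset
selection and training with quantized weights, whatever loss they are
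trained with.
\end{abstract}

\section{Introduction}
\label{intro}

Most learning rules, in statistical mechanics as in statistics, are
defined by a cost function. Each example contributes an energy, and the
estimate is a ground state or a thermal sample of the sum. The optimal
estimators of Bayesian theory are defined quite differently, through
averages over the posterior distribution. It is an old question whether a
well chosen cost function can do as well. The purpose of this paper is to
prove a constraint which all separable cost functions obey, however rugged
their landscape, and to deduce that for discrete estimates the answer is
negative.

The question arose in unsupervised learning, where $\alpha N$ patterns
$\bm{\xi}^{\mu}$ are isotropic apart from one direction $\B$, along which
their density is modulated by a factor $e^{-U}$. The best estimate of this
direction is the center of mass of the posterior~\cite{WN}. When $\B$ is
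uniform on the sphere, replica calculations show that its performance is
reproduced by minimizing a variationally optimized
potential~\cite{KC,VR}.

Copelli and Van den Broeck~\cite{CV} studied the case
$\B\in\{-1,+1\}^{N}$. The best binary estimate is then the clipped center
of mass, whose overlap $R_{bb}$ they calculated. They found that clipping
the optimal spherical vector falls short of $R_{bb}$ unless $U$ is linear.
With Opper~\cite{CVO}, they also optimized the potential directly on the
hypercube, and reached the same conclusion. That calculation assumes
replica symmetry at zero temperature. For Ising variables this assumption
is expected to fail, so the calculation does not determine what the true
ground states can do.

Optimal cost functions have since been studied extensively in
high-dimensional statistics. Optimal losses and penalties were constructed
in~\cite{BBEY,AG}, and bounds valid for whole classes of {\em convex\/}
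estimators were proved in~\cite{CM,TPT,TYR}. The replica symmetric
equations have been established for non-convex costs under weak convexity
and the replicon condition~\cite{VDRGK}. For broken replica symmetry there
is recent work on algorithmic thresholds~\cite{MZ} and on the free energy
of the Ising perceptron with structureless patterns~\cite{OAI}. To our
knowledge, the only bound known to hold for all cost functions on the
hypercube is the Bayesian one itself (see also~\cite{Rujan}).

We prove a stronger bound, which can be described as follows. According to
the replica theory, a learner who knows $\B$ up to a cosine $c$ sees each
component through a Gaussian channel of a certain strength $\cF(c)$. A
Bayesian learner uses the center of mass to extract this signal, and clips
only at the end. We show that a cost function cannot separate the two
steps: {\em it receives only the signal that corresponds to the cosine of
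its own average output}. If the output is discrete and nearly
deterministic, this cosine is too small. If the output is noisy enough for
its average to point along the center of mass, the noise spoils the
performance. The proof never computes a free energy, and it makes no
assumption on the organization of the pure states.

The model and the bound are stated in section~\ref{general}.
Section~\ref{center} shows that any Boltzmann distribution acquires a
stable center of mass after a weak perturbation, and section~\ref{cavity}
derives the bound from two cavity arguments. The best binary vector, the
Gaussian scenario and other Bayesian decisions are treated in
section~\ref{consequences}. Section~\ref{conclusions} concludes, and some
elementary facts are proved in the appendix.

\section{Learning with a potential}
\label{general}

\subsection{The model}

The components of $\B$ are drawn independently from a finitely supported
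prior $\pi$ with unit second moment. The binary prior is the main example.
We write $\Bh=\B/|\B|$, with $\Bh=(1,\ldots,1)/\sqrt{N}$ if $\B=0$. Given
$\B$, the data $D$ consist of $p=\lfloor\alpha N\rfloor$ independent
examples $(\bm{\xi}^{\mu},y_{\mu})\in\mathbb{R}^{N}\times\mathbb{R}$ with
law
\begin{equation}
\label{model}
e^{-U(b,y)}\,{\cal D}\bm{\xi}\,\vartheta(dy)\; ,\qquad
b=\Bh\cdot\bm{\xi}\; .
\end{equation}
Here ${\cal D}\bm{\xi}$ is the standard Gaussian measure, $\vartheta$ is a
$\sigma$-finite measure, and the normalization is included in $U$.
Unsupervised learning is the case where $\vartheta$ is a point mass.
Primes on $U$ and $V$ denote derivatives in the first argument. The {\em
score\/} is $s=-U'(b,y)$. We assume that $U'$ is Lipschitz in $b$,
uniformly in $y$, and that $\E(b^{4}+s^{4})<\infty$. This covers the
Gaussian scenario of~\cite{CV}, linear regression with Gaussian noise, and
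logistic regression. We call $U$ {\em linear\/} if $s$ is almost surely a
function of $y$ alone.

The components of a candidate vector $\J$ belong to a compact {\em
alphabet\/} $\cA\subset\mathbb{R}$. The cost function is
\begin{equation}
\label{cost}
\cH(\J)=\sum_{\mu=1}^{p}V(\lambda_{\mu},y_{\mu})+\sum_{j=1}^{N}W(J_{j})\; ,
\qquad \lambda_{\mu}=\frac{\J\cdot\bm{\xi}^{\mu}}{\sqrt{N}}\; .
\end{equation}
The functions $V$ and $W$ do not depend on $N$. The penalty $W$ is
continuous on $\cA$, the derivative $V'$ is Lipschitz in $\lambda$
uniformly in $y$, and $\E V'(0,y)^{2}<\infty$. We may take $V(0,y)=0$. The
vector of {\em forces\/} $\bm{g}(\J)\in\mathbb{R}^{p}$ has components
$g_{\mu}=V'(\lambda_{\mu},y_{\mu})$. A {\em learning rule\/} is either of
the following.
\begin{itemize}
\item {\em Positive temperature.} The vector $\J$ is sampled from the
Boltzmann distribution $\propto e^{-\beta\cH(\J)}\prod_{j}P_{0}(dJ_{j})$,
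for some $0<\beta<\infty$ and some probability measure $P_{0}$ on $\cA$.
\item {\em Zero temperature.} The vector $\J$ is any point with
$\cH(\J)\leq\min\cH+o(N)$. It may even be chosen with knowledge of $\B$.
Here we require that the forces do not vanish: for some
$\varepsilon_{0}>0$, with probability tending to one,
\begin{equation}
\label{forces}
|\bm{g}(\J)|^{2}\geq\varepsilon_{0}N\quad\mbox{whenever}\quad
\cH(\J)\leq\min\cH+\varepsilon_{0}N\; .
\end{equation}
\end{itemize}
Some such condition is needed, since for $\cH=0$ the vector $\B$ could
itself be chosen as ground state. It is mild. On the hypercube, or any
finite alphabet without the letter $0$, eq.~\ref{forces} holds as soon as
$V'(\cdot,y)\neq0$ almost everywhere for every $y$. On these alphabets, at
positive temperature, all our results remain true if an arbitrary bounded
Borel function is added to $V$, so that error counting is included. Both
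facts are proved in the appendix.

\subsection{The bound}

Let $z$ denote an independent standard Gaussian variable. For
$0\leq c\leq1$ and $x\geq0$ define the nonnegative functions $\cF$ and
$F_{B}$ by
\begin{equation}
\label{FF}
\cF^{2}(c)=\alpha\,\E\Big(\E\big[s\,\big|\,cb+\sqrt{1-c^{2}}\,z,\;y\big]\Big)^{2}\; ,
\qquad
F_{B}^{2}(x)=\E\big(\E[B\,|\,xB+z]\big)^{2}\; ,
\end{equation}
where $B\sim\pi$. These are the functions of~\cite{CV,CVO}, written for a
general prior and with labels. Both are nondecreasing, and $\cF$ is
strictly increasing unless $U$ is linear (see the appendix). By
monotonicity, $R_{B}=\sup\{c:\ c\leq F_{B}(\cF(c))\}$ is the largest
solution of the saddle point equation
\begin{equation}
\label{saddle}
R_{B}=F_{B}\big(\cF(R_{B})\big)\; .
\end{equation}

Consider now a problem with a single component. One observes
\begin{equation}
\label{channel}
h=\cF(c)\,B+z\; ,
\end{equation}
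and draws a letter $J\in\cA$ from a probability kernel $K(\cdot|h)$. Let
$\varphi(h)=\E[J|h]$ be the average output. We call the pair $(c,K)$ {\em
admissible\/} if
\begin{equation}
\label{admissible}
0\leq c\leq R_{B}\qquad\mbox{and}\qquad
c^{2}\,\E\varphi^{2}\leq(\E B\varphi)^{2}\; .
\end{equation}
The second condition says that $c$ is at most the cosine between $B$ and
the average output.

Performance is measured by a loss $\ell(B,J)$, continuous in $J$, through
\begin{equation}
L(\J)=\frac{1}{N}\sum_{j=1}^{N}\ell(B_{j},J_{j})\; .
\end{equation}
The overlap $R=\B\cdot\J/N$ corresponds to $\ell=-BJ$.

\begin{theorem}
\label{main}
Let $L_{pot}$ be the minimum of $\E\,\ell(B,J)$ over admissible pairs. For
every learning rule and every $\delta>0$,
\begin{equation}
\Prob\big(L(\J)<L_{pot}-\delta\big)\longrightarrow0\qquad(N\to\infty)\; .
\end{equation}
\end{theorem}

The number $L_{pot}$ does not depend on $V$, $W$, $P_{0}$ or $\beta$.
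Without the second condition in eq.~\ref{admissible}, the minimum would be
the Bayesian value
\begin{equation}
\label{LB}
L_{B}=\min_{K}\E\,\ell(B,J)\quad\mbox{at }c=R_{B}\; .
\end{equation}

\paragraph*{First order transitions}
Just below a first order transition, the largest solution of
eq.~\ref{saddle} is metastable, and the replica theory identifies the
Bayesian cosine with a smaller solution $R'$. Suppose that $R'$ does bound
all estimators, in the following sense: for each $\varepsilon>0$ there is
$\tau>0$ such that every estimator built from $D$ and the side information
of eq.~\ref{side} has an absolute cosine with $\B$ below $R'+\varepsilon$,
with probability tending to one. Then all our results hold with $R'$ in
place of $R_{B}$. With the largest solution no hypothesis is needed.

\section{The center of mass}
\label{center}

Limits of random quantities are in probability. A statement holds ``under
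$\nu$'' if it holds when the disorder is random and $\J$ is then drawn
from $\nu$. The letter $C$ denotes constants independent of $N$. Let $X$
be the $p\times N$ matrix of patterns, and let
$\bm{b},\bm{s}\in\mathbb{R}^{p}$ collect their projections and scores.
Then
\begin{equation}
\label{X}
X=\bm{b}\Bh^{T}+Y\Pi\; ,\qquad \Pi=I-\Bh\Bh^{T}\; ,
\end{equation}
where $Y$ is an independent standard Gaussian matrix. Hence
$\E\|X\|^{2}\leq CN$, and with probability tending to one
\begin{equation}
\label{norms}
\|X\|+|\bm{s}|+\sup_{\J}|\bm{g}(\J)|\leq C\sqrt{N}\; .
\end{equation}

From here to the end of section~\ref{cavity} we suppose that a learning
rule achieves $L(\J)\leq L_{0}$ with probability bounded away from zero
along a subsequence of $N$, and we work along that subsequence. To prove
theorem~\ref{main} we must show that $L_{pot}\leq L_{0}$.

\subsection{Selecting the good configurations}

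We first make the good configurations dominant, at the price of very
little information about $\B$. Weak side information is a familiar device
in Bayesian problems~\cite{Mon}, and a perturbation toward the truth is
used for convex costs in~\cite{CM}. Fix $0<\tau<1$. For $j\leq N$ and $a$
in the support of $\pi$, let
\begin{equation}
\label{side}
S_{ja}=\tau\,\bm{1}\{B_{j}=a\}+\gamma_{ja}\; ,
\end{equation}
with independent standard Gaussian $\gamma_{ja}$. Define
\begin{equation}
\cH_{\eta}(\J)=\cH(\J)+\eta\sum_{j,a}S_{ja}\,\ell(a,J_{j})
=\cH(\J)+\eta\tau NL(\J)+\eta Z(\J)\; ,
\end{equation}
where $Z(\J)=\sum_{j,a}\gamma_{ja}\ell(a,J_{j})$. This cost is a function
of $D$ and $S$ only.

\begin{lemma}
\label{select}
There are $\eta,\varepsilon_{1}>0$, a finite $\beta$ and a measure $P_{0}$
such that the Boltzmann distribution $G$ of $\cH_{\eta}$ satisfies
$G(L>L_{0}+\tau)\leq e^{-\varepsilon_{1}N}$ with probability bounded away
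from zero.
\end{lemma}

\begin{proof}
In this proof $C$ does not depend on $\eta$ or $\varepsilon$.

{\em Positive temperature.} Let $G_{0}$ be the Boltzmann distribution of
the rule. For some $p_{0}>0$, the event $G_{0}(L\leq L_{0})\geq p_{0}$ has
probability bounded away from zero. On this event, Gaussian integration
and Jensen's inequality give
\begin{align*}
\E_{\gamma}\,G_{0}\big[\bm{1}\{L>L_{0}+\tau\}\,e^{-\beta\eta(\tau NL+Z)}\big]
&\leq e^{-\beta\eta\tau N(L_{0}+\tau)+C\beta^{2}\eta^{2}N}\; ,\\
G_{0}\big[e^{-\beta\eta(\tau NL+Z)}\big]
&\geq p_{0}\,e^{-\beta\eta\tau NL_{0}-\beta\eta\,G_{0}[Z|L\leq L_{0}]}\; .
\end{align*}
Given $(\B,D)$, the variable $G_{0}[Z|L\leq L_{0}]$ is a centered Gaussian
of variance $O(N)$. Choose $C\beta\eta<\tau^{2}/2$ and apply Markov's
inequality to the first line.

{\em Zero temperature.} Let
$\cN_{\varepsilon}=\{\J:\cH(\J)\leq\min\cH+\varepsilon N\}$. We claim that
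for each $\delta>0$ and all small enough $\varepsilon$,
\begin{equation}
\label{width}
\limsup_{N}\,\Prob\Big(\sup_{\cN_{\varepsilon}}|Z|>\delta N\Big)\leq\delta\; .
\end{equation}
Replace $Y$ in eq.~\ref{X} by $\sqrt{1-\varepsilon}\,Y+\sqrt{\varepsilon}\,Y'$,
with $Y'$ an independent copy. This does not change $\E\min\cH$, which is
finite. By Taylor's formula, the new cost of $\J$ is at most
\[
\cH(\J)+\sqrt{\varepsilon/N}\;\bm{g}(\J)\cdot Y'\Pi\J+\varepsilon\,\Xi\; ,
\]
where $\Xi$ does not depend on $\J$ and $\E\,\Xi\leq CN$. Minimizing over
$\cN_{\varepsilon}$ and taking expectations, we obtain
\begin{equation}
\E\sup_{\J\in\cN_{\varepsilon}}\big(-\bm{g}(\J)\cdot Y'\Pi\J/\sqrt{N}\big)
\leq C\sqrt{\varepsilon}\,N\; .
\end{equation}
The mean of this supremum over $Y'$ alone is nonnegative. It is therefore
at most $\varepsilon^{1/4}N$, except with probability
$C\varepsilon^{1/4}$.

Sudakov's inequality~\cite{LT} states that a Euclidean set of Gaussian
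width $w$ is covered by $\exp(Cw^{2}/d^{2})$ balls of radius $d$ centered
in the set. Put $\rho=\varepsilon^{1/8}$. The matrices
$\bm{g}(\J)(\Pi\J)^{T}$ with $\J\in\cN_{\varepsilon}$ are thus covered by
$e^{C\rho^{2}N}$ balls of Frobenius radius $\rho N$. Suppose that $\J$
belongs to the ball of $\J^{1}$. Multiplying on the right by the
projection orthogonal to $\Pi\J^{1}$ gives
\[
|\bm{g}(\J)|\;{\rm dist}\big(\J,{\rm span}(\J^{1},\Bh)\big)\leq\rho N\; .
\]
By eq.~\ref{forces}, $\J$ lies within $C\rho\sqrt{N}$ of this plane. Hence
$\cN_{\varepsilon}$ is a union of at most $C\rho^{-2}e^{C\rho^{2}N}$ sets
of diameter $C\rho\sqrt{N}$, which do not depend on $\gamma$. The maximum
of $|Z|$ over one point from each set is at most $C\rho N$ with
probability tending to one. Within a set, $Z$ varies by $o_{\rho}(1)N$,
because $\ell$ is uniformly continuous and $|\gamma|\leq C\sqrt{N}$. This
proves eq.~\ref{width}.

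With probability tending to one, $\sup|\cH_{\eta}-\cH|\leq C_{1}\eta N$
for some constant $C_{1}\geq1$. Take $\delta\leq\tau^{2}/8$, smaller than
half the success probability of the rule. Take $\eta$ so small that
eq.~\ref{width} holds with $\varepsilon=3C_{1}\eta$. Let $\J^{0}$ be the
output of the rule. With probability bounded away from zero, every $\J$
with $L(\J)>L_{0}+\tau$ then satisfies
\[
\cH_{\eta}(\J)\geq\cH_{\eta}(\J^{0})+\eta\tau^{2}N/2\; .
\]
Indeed, the difference is at least $C_{1}\eta N-o(N)$ outside
$\cN_{\varepsilon}$, and at least $\eta(\tau^{2}-2\delta)N-o(N)$ inside.
Let $P_{0}$ have full support. On a ball of small fixed radius about
$\J^{0}$ in the maximum norm, $\cH_{\eta}$ varies by at most
$\eta\tau^{2}N/4$, by eq.~\ref{norms} and uniform continuity. This ball
has product measure at least $e^{-C_{2}N}$, with $C_{2}$ independent of
$\beta$. A large $\beta$ finishes the proof.
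\end{proof}

\subsection{Averaging over a random field}

When replica symmetry is broken, $G$ is spread over many states, and its
mean changes macroscopically when one example is replaced. The next lemma
removes this difficulty for an arbitrary measure. It is a weak form of
disorder chaos, in the spirit of~\cite{Cha,Chen,CP,Eldan}, and the mean
that it produces plays the role of the root of the tree of
states~\cite{Subag}. The pigeonhole step is that of the pinning
lemma~\cite{Mon}. Unlike pinning, the field used here is independent of
the data, which is essential in section~\ref{cavity}.

\begin{lemma}
\label{root}
Let $G$ be a random probability measure, and let $\bm{\sigma}(\J)$ take
values in the unit ball of a Euclidean space. Write
$G_{\bm{x}}\propto e^{\bm{x}\cdot\bm{\sigma}}G$. For each integer
$k\geq2$ there is a nonrandom $t\in[0,k^{2k}]$ with the following
property. Let $\bm{\zeta}$ and $\bm{\zeta}'$ be centered Gaussian vectors
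with covariances $(k^{2k}-t)I$ and $tI$, independent of each other and of
$G$. Then the average $\av{\cdot}$ with respect to
$\nu=\E_{\bm{\zeta}'}G_{\bm{\zeta}+\bm{\zeta}'}$ satisfies
\begin{equation}
\label{conc}
\E\sup_{|\bm{w}|=1}\big\langle|\bm{w}\cdot(\bm{\sigma}-\av{\bm{\sigma}})|\big\rangle
\leq\frac{14}{\sqrt{k}}\; .
\end{equation}
\end{lemma}

\begin{proof}
The function $\Phi(\bm{x})=\ln G[e^{\bm{x}\cdot\bm{\sigma}}]$ is
1-Lipschitz. Let $\Phi_{t}$ be its convolution with a Gaussian of
covariance $tI$, and let $\bm{x}(\cdot)$ be an independent Brownian
motion. As $t$ decreases, $\bm{M}_{t}=\nabla\Phi_{t}(\bm{x}(k^{2k}-t))$ is
a martingale in the unit ball. Among the times $1,k^{2},\ldots,k^{2k}$
there are therefore two consecutive ones, $t'$ and $t=k^{2}t'$, with
$\E|\bm{M}_{t'}-\bm{M}_{t}|^{2}\leq1/k$.

Set $\bm{\zeta}=\bm{x}(k^{2k}-t)$, so that
$\bm{M}_{t}=\av{\bm{\sigma}}$. Split
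$\bm{\zeta}'=\bm{\zeta}_{1}+\bm{\zeta}_{2}$ into the Brownian increments
of variances $\rho^{2}=t-t'$ and $t'$. Note that
$\rho\geq k\sqrt{t'}/2$. Let $\bm{w}$ be any unit vector depending on
$(G,\bm{\zeta})$. For $|v|\leq\rho$, shifting $\bm{\zeta}_{1}$ by
$v\bm{w}$ has a likelihood ratio of second moment at most $e$. By the
Schwarz inequality,
\[
\E\big|\nabla\Phi_{t'}(\bm{\zeta}+\bm{\zeta}_{1}+v\bm{w})-\av{\bm{\sigma}}\big|
\leq\sqrt{e/k}\; .
\]
We integrate this over $v$ between $0$ and $\pm\rho$. The Gaussian
Poincar\'e inequality gives
$\E_{\bm{\zeta}_{2}}|\Phi(\bm{x}+\bm{\zeta}_{2})-\Phi_{t'}(\bm{x})|\leq\sqrt{t'}$
for every $\bm{x}$. It follows that the two quantities
\[
E_{\pm}=\Phi(\bm{\zeta}+\bm{\zeta}'\pm\rho\bm{w})-\Phi(\bm{\zeta}+\bm{\zeta}')
\mp\rho\,\bm{w}\cdot\av{\bm{\sigma}}
=\ln G_{\bm{\zeta}+\bm{\zeta}'}\big[e^{\pm\rho\bm{w}\cdot(\bm{\sigma}-\av{\bm{\sigma}})}\big]
\]
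satisfy $\E|E_{\pm}|\leq\rho\sqrt{e/k}+2\sqrt{t'}$. By Jensen's
inequality,
\[
\rho\;G_{\bm{\zeta}+\bm{\zeta}'}\big[|\bm{w}\cdot(\bm{\sigma}-\av{\bm{\sigma}})|\big]
\leq\ln2+|E_{+}|+|E_{-}|\; .
\]
Take expectations and divide by $\rho$. The result is at most
$2\sqrt{e/k}+10/k$. Choosing for $\bm{w}$ a maximizer gives
eq.~\ref{conc}.
\end{proof}

We apply the lemma to the measure $G$ of lemma~\ref{select}. For
$\bm{\sigma}$ we take the list of all the numbers $J_{j}$ and
$\ell(a,J_{j})$, divided by $C\sqrt{N}$. We let $k\to\infty$ so slowly
that $k^{2k}=o(N)$.

A {\em system\/} is a realization $\cS=(\B,D,S,\bm{\zeta})$. Its law is
invariant under permutations of the examples and of the components. Its
measure $\nu$ depends on $(D,S,\bm{\zeta})$ only. Its center of mass is
$\bm{m}=\av{\J}$, and its order parameters are
\begin{equation}
\label{theta}
\theta=(\theta_{1},\theta_{2},\theta_{3})
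=\left(\frac{\Bh\cdot\bm{m}}{\sqrt{N}},\;\frac{|\bm{m}|^{2}}{N},\;\av{L}\right)\; .
\end{equation}
The fields change the exponent by $o(N)$, uniformly in $\J$. By
lemma~\ref{select}, therefore, $\theta_{3}\leq L_{0}+\tau+o(1)$ with
probability bounded away from zero.

\subsection{Stability}
\label{stability}

Consider two systems on one probability space, with the same fields. We
call them {\em neighbors\/} if the difference of their costs $\cH_{\eta}$
is tight under both of their measures $\nu$ and $\nu^{*}$.

\begin{lemma}
\label{neighbors}
Neighbors have the following properties.
\begin{itemize}
\item[(i)] A function of $\J$ and of the disorder tends to zero under
$\nu$ if and only if it does so under $\nu^{*}$.
\item[(ii)] If the difference of the costs tends to zero under $\nu$, then
$\nu-\nu^{*}\to0$ in total variation.
\item[(iii)] If the left side of eq.~\ref{conc} tends to zero for both
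systems, then $\av{\bm{\sigma}}-\av{\bm{\sigma}}^{*}\to0$.
\end{itemize}
\end{lemma}

\begin{proof}
Before the average over $\bm{\zeta}'$, the density of the second measure
with respect to the first is $e^{\Xi}/{\cal Z}$, where $\Xi$ is tight
under both. If both measures give mass at least $q$ to
$\{|\Xi|\leq v\}$, then ${\cal Z}\geq qe^{-v}$ and
$1/{\cal Z}\geq qe^{-v}$. So the logarithm of the density is tight under
both measures, which gives (i). If $\Xi\to0$ under $\nu$, then also under
$\nu^{*}$, and the same inequalities give ${\cal Z}\to1$. The density then
tends to one, which gives (ii). For (iii), let $\bm{w}$ be the unit vector
along $\av{\bm{\sigma}}-\av{\bm{\sigma}}^{*}$. By eq.~\ref{conc} and (i),
both $\bm{w}\cdot(\bm{\sigma}-\av{\bm{\sigma}})$ and
$\bm{w}\cdot(\bm{\sigma}-\av{\bm{\sigma}}^{*})$ tend to zero under $\nu$.
So does their difference.
\end{proof}

We need two ways of constructing a neighbor $\cS^{*}$ of $\cS$. Stars will
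mark the quantities that belong to $\cS^{*}$.

\paragraph*{Redrawing an example}
Replace the first example by a copy which is independent given $\B$. By
symmetry, $\E\av{\lambda_{1}^{2}}\leq C\,\E\|X\|^{2}/p\leq C$. The copy is
conditionally independent of a sample from $\nu$, so
$\E\av{\lambda_{1}^{*2}}\leq C$ as well. The same bounds hold with the two
systems interchanged. They are thus neighbors, and
$\theta-\theta^{*}\to0$ by lemma~\ref{neighbors}.

\paragraph*{Redrawing a component}
Let $\B^{\circ}=(0,B_{2},\ldots,B_{N})$, and let $\bm{x}\in\mathbb{R}^{p}$
be the first column of $X$. We modify the law of the system as follows.
The labels and the other columns are generated from eq.~\ref{model} with
$\B^{\circ}$ in place of $\B$. Call their projections and scores
$\bm{b}^{\circ}$ and $\bm{s}^{\circ}$. The first column is then
\begin{equation}
\label{column}
\bm{x}=B_{1}\,\bm{s}^{\circ}/\sqrt{N}+\bm{z}\; ,
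\end{equation}
with an independent standard Gaussian vector $\bm{z}$.

This changes the law of the system by $o(1)$ in total variation. To see
it, fix $\B$ with $|\B^{\circ}|^{2}\geq N/2$, put $t=B_{1}/|\B|$, and
first use $t$ in place of $B_{1}/\sqrt{N}$ in eq.~\ref{column}. For one
example, $b=\sqrt{1-t^{2}}\,b^{\circ}+tx$. The logarithm of the ratio of
the two densities is
\[
\Upsilon=-U(b,y)+U(b^{\circ},y)-ts^{\circ}x+\tfrac12t^{2}s^{\circ2}\; ,
\qquad
|\Upsilon|\leq Ct^{2}\big(b^{\circ2}+x^{2}+s^{\circ2}\big)\; .
\]
The squared Hellinger distance is at most the sum of the means of
$\Upsilon^{2}$ under the two laws. By the fourth moment assumption this is
$O(N^{-2})$, and hence $O(1/N)$ for all $p$ examples. Finally, replacing
$t$ by $B_{1}/\sqrt{N}$ shifts the Gaussian vector $\bm{x}$ by a vector
whose length tends to zero.

Under the modified law, the triple $(B_{1},\bm{z},S_{1})$ is independent
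of all the remaining variables, where $S_{1}=(S_{1a})_{a}$. Let $\cS^{*}$
be obtained by redrawing this triple. By Taylor's formula,
\[
\cH_{\eta}^{*}(\J)-\cH_{\eta}(\J)
=J_{1}\,\frac{\bm{g}\cdot(\bm{x}^{*}-\bm{x})}{\sqrt{N}}
+O\left(\frac{|\bm{x}^{*}-\bm{x}|^{2}}{N}+|S_{1}^{*}-S_{1}|\right)\; .
\]
Under $\nu$, the term $\bm{g}\cdot\bm{x}/\sqrt{N}=(X^{T}\bm{g})_{1}/\sqrt{N}$
is tight, by eq.~\ref{norms} and the symmetry among components of the
original law. The term
$\bm{g}\cdot\bm{x}^{*}/\sqrt{N}=B_{1}^{*}\bm{g}\cdot\bm{s}^{\circ}/N+\bm{g}\cdot\bm{z}^{*}/\sqrt{N}$
is tight because $\bm{z}^{*}$ is independent of $\bm{g}$. The two systems
are exchangeable, so they are neighbors. Since $\B$ and $\B^{*}$ differ in
at most one component, we again have $\theta-\theta^{*}\to0$.

\section{The cavity argument}
\label{cavity}

The argument has two steps. Suppose that the center of mass has cosine $c$
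with $\B$. We first show that the forces cannot distinguish the vector of
scores from a vector of length at most $\cF(c)\sqrt{N}$. We then show that
each component of $\J$ can be simulated from the channel of
eq.~\ref{channel}. Cavity arguments of this two-sided kind go back
to~\cite{Mez}, and the inequality in eq.~\ref{schwarz} below takes the
place of the Schwarz inequality of~\cite{KC,VR}.

\subsection{Fixing the order parameters}

We do not assume that $\theta$ is self-averaging. Pass to a subsequence
along which it converges in law. The limit law gives positive mass to
$\Theta=\{\theta_{3}\leq L_{0}+\tau\}$. For a small $\delta>0$ we choose a
closed set $\Theta_{0}\subset\Theta$ of positive mass and a number $c$, as
follows.
\begin{itemize}
\item[(a)] Suppose that $\Theta\cap\{\theta_{2}>0\}$ has positive mass.
Take a point $\theta^{\circ}$ of this set, all of whose neighborhoods meet
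the set in positive mass. Put
$c^{\circ}=|\theta_{1}^{\circ}|/\sqrt{\theta_{2}^{\circ}}$. Let
$\Theta_{0}$ be the part of $\Theta$ within distance
$\delta<\theta_{2}^{\circ}/2$ of $\theta^{\circ}$, and let
\[
c=\min\Big\{1,\;\delta+\max_{\Theta_{0}}|\theta_{1}|/\sqrt{\theta_{2}}\Big\}\; .
\]
Then $c\to c^{\circ}$ as $\delta\to0$.
\item[(b)] Otherwise let $\Theta_{0}=\Theta\cap\{\theta_{1}=\theta_{2}=0\}$,
and put $\theta_{1}^{\circ}=\theta_{2}^{\circ}=c^{\circ}=c=0$.
\end{itemize}
Define the weight
\begin{equation}
\chi=\big(1-{\rm dist}(\theta,\Theta_{0})/\delta_{N}\big)_{+}\; .
\end{equation}
We let $\delta_{N}\to0$ so slowly that $\liminf\E\chi>0$, and that
$\chi-\chi^{*}\to0$ for both constructions of section~\ref{stability}.
Write $r=\cF^{2}(c)$.

\subsection{The examples}

\begin{lemma}
\label{short}
There is a vector $\bm{u}\in\mathbb{R}^{p}$, determined by the system,
such that $|\bm{u}|^{2}\leq rN$ and
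\begin{equation}
\label{blind}
\chi\,\frac{\bm{g}(\J)\cdot(\bm{s}-\bm{u})}{N}\longrightarrow0
\quad\mbox{under }\nu\; .
\end{equation}
\end{lemma}

\begin{proof}
{\em Step 1: projecting the scores.} For an integer $n\geq1$ let
\begin{equation}
\label{ridge}
\kappa_{n}=\min_{\bm{u}}\left\{\frac{|\bm{u}|^{2}}{N}
+n\left\langle\Big(\frac{\bm{g}\cdot(\bm{s}-\bm{u})}{N}\Big)^{2}\right\rangle\right\}\; .
\end{equation}
With $\Lambda=\av{\bm{g}\bm{g}^{T}}/N$, the minimizer is
\begin{equation}
\label{un}
\bm{u}_{n}=\bm{s}-(I+n\Lambda)^{-1}\bm{s}=\av{f\bm{g}}\; ,\qquad
f(\J)=n\,\frac{\bm{g}(\J)\cdot(\bm{s}-\bm{u}_{n})}{N}\; .
\end{equation}
The values $\kappa_{n}$ increase with $n$, and
\begin{equation}
\label{kappa}
|\bm{u}_{n}|^{2}/N\leq\kappa_{n}=\bm{u}_{n}\cdot\bm{s}/N\leq|\bm{s}|^{2}/N\; .
\end{equation}
In particular they are uniformly integrable, and by symmetry each
component of $\bm{u}_{n}$ has second moment at most $\E s^{2}$.

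Pass to a subsequence along which $\E\kappa_{n}\to a_{n}$ for every $n$,
and let $a=\lim a_{n}$. Choose $n_{N}\to\infty$ so slowly that
$\E\kappa_{n_{N}}\to a$. Put $\kappa=\kappa_{n_{N}}$ and
$\bar{\bm{u}}=\bm{u}_{n_{N}}$. By eq.~\ref{ridge},
$\bm{g}\cdot(\bm{s}-\bar{\bm{u}})/N\to0$ under $\nu$. It suffices to prove
\begin{equation}
\label{goal}
\chi\,(\kappa-r)_{+}\to0\; .
\end{equation}
We can then obtain $\bm{u}$ by shortening $\bar{\bm{u}}$ to length
$\sqrt{rN}$ whenever it is longer, and eq.~\ref{blind} follows from
eqs.~\ref{norms} and~\ref{kappa}.

{\em Step 2: stability of $\kappa$.} Let $\cS^{*}$ be obtained by
redrawing the first example. The quantities
$\bm{g}^{*}\cdot(\bm{s}^{*}-\bar{\bm{u}})/N$ and
$\bm{g}\cdot(\bm{s}-\bar{\bm{u}})/N$ differ only in the term $\mu=1$. By
eq.~\ref{norms} they are bounded, and their difference tends to zero,
uniformly in $\J$. By lemma~\ref{neighbors}(i), the first of them tends to
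zero under $\nu^{*}$. Using $\bar{\bm{u}}$ as a trial vector in
eq.~\ref{ridge}, we find $\kappa_{n}^{*}\leq\kappa+o(1)$ in probability
for each fixed $n$. Hence
\[
\limsup\E(\kappa^{*}-\kappa)_{+}\leq\lim\E(\kappa^{*}-\kappa_{n}^{*})=a-a_{n}\; .
\]
As $\kappa$ and $\kappa^{*}$ have the same mean,
$\kappa^{*}-\kappa\to0$. The weight
\[
w=\chi\,\min\{1,(\kappa-r)_{+}\}
\]
is symmetric in the examples, and it satisfies $w-w^{*}\to0$.

{\em Step 3: a direction which the system does not see.} When
$\chi^{*}>0$, define a unit vector $\bm{e}$ from $\cS^{*}$ as follows. In
case (a) it is orthogonal to $\bm{m}^{*}$ and lies in a plane containing
$\bm{m}^{*}$ and $\Bh$. In case (b) it is $\Bh$. In both cases, for large
$N$,
\begin{equation}
\label{angle}
1-(\bm{e}\cdot\Bh)^{2}\leq c^{2}\; .
\end{equation}
When $\chi^{*}=0$ put $\bm{e}=0$. Then
$\bm{e}\cdot\bm{m}^{*}/\sqrt{N}\to0$. By eq.~\ref{conc},
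$\bm{e}\cdot\J/\sqrt{N}\to0$ under $\nu^{*}$, and therefore under $\nu$.

Let ${\cal G}$ be the $\sigma$-field generated by $\cS^{*}$, $y_{1}$ and
$\bm{\xi}^{1}-(\bm{e}\cdot\bm{\xi}^{1})\bm{e}$. Let $\cS'$ be obtained
from $\cS$ by redrawing the single number $\bm{e}\cdot\bm{\xi}^{1}$ from
its conditional law given ${\cal G}$. Thus $\cS$ and $\cS'$ are
independent and identically distributed given ${\cal G}$. The difference
$\lambda_{1}'-\lambda_{1}$ is a tight variable times
$\bm{e}\cdot\J/\sqrt{N}$, so it tends to zero under both $\nu$ and $\nu'$.
By lemma~\ref{neighbors}(ii), $\nu-\nu'\to0$ in total variation.

Fix $n$, and let $v$ and $v'$ be the first components of $\bm{u}_{n}$ and
$\bm{u}_{n}'$. We check that $v-v'\to0$. Both $|\bm{s}-\bm{s}'|$ and
$\sup_{\J}|\bm{g}-\bm{g}'|$ are tight. With eq.~\ref{norms}, this gives
$\|\Lambda-\Lambda'\|\to0$. Eq.~\ref{un} then gives
$|\bm{u}_{n}-\bm{u}_{n}'|/\sqrt{N}\to0$ and $\sup_{\J}|f-f'|\to0$, while
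$\sup_{\J}|f|\leq Cn$. Moreover $\av{|g_{1}-g_{1}'|}\to0$, and the second
moments of $g_{1}$ and $g_{1}'$ with respect to $\nu$ and $\nu'$ are
tight. Together with the convergence in total variation, this shows that
\[
v-v'=\av{fg_{1}}-\av{f'g_{1}'}'\to0\; .
\]

{\em Step 4: the length of the projection.} Let
$\hat{s}=\E[s_{1}|{\cal G}]$. Given $\cS^{*}$, the first example of $\cS$
has the law of eq.~\ref{model}. If $\chi^{*}>0$, its components orthogonal
to $\bm{e}$ carry information about $b_{1}$ only through one projection,
along a unit vector whose cosine with $\Bh$ is
$\sqrt{1-(\bm{e}\cdot\Bh)^{2}}$. By eqs.~\ref{FF} and~\ref{angle},
\[
\alpha\,\E[\hat{s}^{2}|\cS^{*}]\leq r\quad\mbox{when }\chi^{*}>0\; .
\]
The variables $v'$ and $s_{1}$ are independent given ${\cal G}$, so
$\E[w^{*}v'(s_{1}-\hat{s})]=0$. The difference $wv-w^{*}v'$ tends to zero
and is bounded in $L^{2}$, while $s_{1}$ and $\hat{s}$ are bounded in
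$L^{4}$. Hence $\E[wv(s_{1}-\hat{s})]\to0$, and
\begin{align}
\E[w(2vs_{1}-v^{2})]&=\E[w(2v\hat{s}-v^{2})]+o(1)\nonumber\\
&\leq\E[w^{*}\hat{s}^{2}]+o(1)\leq\frac{r}{\alpha}\,\E w+o(1)\; .
\label{schwarz}
\end{align}
By eq.~\ref{kappa},
$\kappa_{n}\leq(2\bm{u}_{n}\cdot\bm{s}-|\bm{u}_{n}|^{2})/N$. Summing
eq.~\ref{schwarz} over the examples by symmetry, we get
$\E[w\kappa_{n}]\leq r\,\E w+o(1)$. Therefore
$\limsup\E[w(\kappa-r)]\leq a-a_{n}$ for every $n$. By the definition of
$w$, this proves eq.~\ref{goal}.
\end{proof}

\subsection{The components}

We now use the modified law of eq.~\ref{column}, and let $\cS^{*}$ be
obtained by redrawing the first component. We weight all probabilities by
$\chi^{*}/\E\chi^{*}$. This density is bounded, and it leaves
$(B_{1},\bm{z},S_{1})$ independent of $\cS^{*}$, with unchanged law.

Let $\bm{u}^{*}$ be the vector which lemma~\ref{short} assigns to
$\cS^{*}$. By that lemma and lemma~\ref{neighbors}(i),
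$\bm{g}^{*}\cdot(\bm{s}^{*}-\bm{u}^{*})/N\to0$ under $\nu$. Since $U'$ and
$V'$ are Lipschitz, $|\bm{s}^{*}-\bm{s}^{\circ}|$ and
$\sup_{\J}|\bm{g}^{*}-\bm{g}|$ are tight. Hence
\begin{equation}
\label{transfer}
\bm{g}\cdot(\bm{s}^{\circ}-\bm{u}^{*})/N\to0\quad\mbox{under }\nu\; .
\end{equation}
Replace the first column of $\cS$ by
\begin{equation}
\tilde{\bm{x}}=B_{1}\,\bm{u}^{*}/\sqrt{N}+\bm{z}\; ,
\end{equation}
and call the resulting measure $\tilde{\nu}$. The cost changes by
\[
J_{1}B_{1}\,\bm{g}\cdot(\bm{u}^{*}-\bm{s}^{\circ})/N+O(1/N)\; .
\]
This is bounded uniformly in $\J$, and it tends to zero under $\nu$ by
eq.~\ref{transfer}. So $\tilde{\nu}-\nu\to0$ in total variation.

The new column can be simulated from the scalar observation
$h=\sqrt{r}\,B_{1}+z$. Indeed, put $\bm{v}=\bm{u}^{*}/\sqrt{rN}$, or
$\bm{v}=0$ if $r=0$. Since $|\bm{v}|\leq1$, we may write
\[
\tilde{\bm{x}}=h\,\bm{v}+(I-\bm{v}\bm{v}^{T})^{1/2}\bm{z}'
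\]
with independent standard Gaussian $z$ and $\bm{z}'$. Let $J$ be the first
component of a sample from $\tilde{\nu}$. It is generated from $(h,S_{1})$
and from randomness independent of $(B_{1},h,S_{1})$. Its conditional mean
is $\varphi(h,S_{1})=\E[\tilde{m}_{1}|h,S_{1}]$, where $\tilde{\bm{m}}$ is
the mean of $\tilde{\nu}$. In particular
$\E\varphi^{2}\leq\E\tilde{m}_{1}^{2}$.

In the averages $\E B_{1}J$, $\E\tilde{m}_{1}^{2}$ and
$\E\,\ell(B_{1},J)$ we may replace $\tilde{\nu}$ by $\nu$, then $\chi^{*}$
by $\chi$, and then the modified law by the original one. Each replacement
costs $o(1)$. By the symmetry among components, and since
$|\B|^{2}/N\to1$, the three averages become the $\chi$-weighted means of
$\theta_{1}$, $\theta_{2}$ and $\theta_{3}$. For large $N$ we have thus
constructed a scalar rule with
\begin{equation}
\label{scalar}
\E B\varphi=\theta_{1}^{\circ}+O(\delta)\; ,\quad
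\E\varphi^{2}\leq\theta_{2}^{\circ}+O(\delta)\; ,\quad
\E\,\ell(B,J)\leq L_{0}+\tau+O(\delta)\; .
\end{equation}
Recall that $c^{\circ2}\theta_{2}^{\circ}=\theta_{1}^{\circ2}$.
Eq.~\ref{scalar} and the Schwarz inequality give
\[
c^{2}\,\E\varphi^{2}\leq(\E B\varphi)^{2}+o_{\delta}(1)\; ,\qquad
c^{2}\leq\E\big(\E[B|h,S_{1}]\big)^{2}+o_{\delta}(1)\; .
\]
In case (b) both inequalities are trivial, because $c=0$.

It remains to remove the side information. The variable $S_{1}$ can be
coupled to pure noise, independent of $(B,h)$, so that the two agree
except with probability $\tau$. This changes all the averages above by
$O(\tau)$. For the last one, note that it is the supremum of
$\E[2B\psi-\psi^{2}]$ over functions $\psi(h,S_{1})$ bounded by
$\max|B|$. Absorbing the noise into the kernel can only lower
$\E\varphi^{2}$. Taking $\delta$ small, we obtain a pair $(c,K)$ with
\begin{equation}
\label{almost}
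\begin{gathered}
c^{2}\leq F_{B}^{2}(\cF(c))+C\tau\; ,\qquad
c^{2}\,\E\varphi^{2}\leq(\E B\varphi)^{2}+C\tau\; ,\\
\E\,\ell(B,J)\leq L_{0}+C\tau\; ,
\end{gathered}
\end{equation}
where $C$ depends only on $\pi$, $\cA$ and $\ell$.

Let $\tau\to0$ along a sequence for which $c$ converges. Since $F_{B}$ is
continuous and $\cF$ is upper semicontinuous, the limit satisfies
$c\leq F_{B}(\cF(c))$, and hence $c\leq R_{B}$. By the compactness
property proved in the appendix, there is an admissible pair with
$\E\,\ell\leq L_{0}$. This proves theorem~\ref{main}.

For the remark on first order transitions, observe that $\bm{m}$ is an
estimator built from $D$, $S$ and independent noise. In case (a) its
absolute cosine is arbitrarily close to $c^{\circ}$ with probability
bounded away from zero. The limiting $c$ is therefore also at most $R'$.

\section{Comparison with optimal learning}
\label{consequences}

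Let $M=\E[B|h]$ be the posterior mean in the channel of
eq.~\ref{channel}. Then $\E B\varphi=\E M\varphi$ and
$\E M^{2}=F_{B}^{2}(\cF(c))$.

\subsection{The best binary}

Take the binary prior and $\cA=\{-1,+1\}$. Now $M=\tanh(\cF(c)h)$ and
$\E|M|=1-2H(\cF(c))$, where $H(x)=\Prob(z>x)$. The performance of the best
binary vector, as calculated in~\cite{CV,CVO}, is
\begin{equation}
R_{bb}=1-2H\big(\cF(R_{B})\big)\; .
\end{equation}
For $0\leq a<\infty$ let $\varphi_{a}=\max\{-1,\min\{1,aM\}\}$, and let
$\varphi_{\infty}=\sign M$.

\begin{theorem}
\label{binary}
Every learning rule on the hypercube satisfies $|R|\leq R_{pot}+o(1)$ in
probability, where
\begin{equation}
\label{Rpot}
R_{pot}=\max\Big\{\E M\varphi_{a}\;:\ 0\leq c\leq R_{B},\ 0\leq a\leq\infty,\
c^{2}\,\E\varphi_{a}^{2}\leq(\E M\varphi_{a})^{2}\Big\}\; .
\end{equation}
If $R_{B}>0$, then $R_{pot}<R_{bb}$ if and only if $U$ is not linear.
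\end{theorem}

\begin{proof}
Apply theorem~\ref{main} to $\ell=\pm BJ$. A kernel is the same thing as a
function $\varphi$ with $|\varphi|\leq1$. The function $\varphi_{a}$
minimizes $\varphi^{2}-2aM\varphi$ pointwise, so it has the least
$\E\varphi^{2}$ for its value of $\E M\varphi$. As $a$ varies, this value
covers $[0,\E|M|]$. This gives eq.~\ref{Rpot}.

Suppose that $U$ is not linear and that $R_{pot}\geq R_{bb}$. Since
$\E|M|$ is strictly increasing in $c$, the maximizer has $c=R_{B}$ and
$\varphi=\sign M$. The constraint then reads $R_{B}^{2}\leq(\E|M|)^{2}$.
But $|M|$ is not constant, so $(\E|M|)^{2}<\E M^{2}=R_{B}^{2}$, a
contradiction. If $U$ is linear, $\cF$ is constant, and the choice $c=0$,
$a=\infty$ gives $R_{bb}$.
\end{proof}

In the linear case the bound is attained by the clipped Hebbian
vector~\cite{CV}. Eq.~\ref{Rpot} also contains two known learning curves
as cases of equality in the constraint. For $a=1$ and $c=R_{B}$ one finds
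the overlap $R_{B}^{2}$ of Gibbs learning. For $a=\infty$ one finds
$R=1-2H(\cF(R))$, the replica symmetric optimum of~\cite{CVO}. The
intermediate values of $a$ allow for whatever temperature and replica
symmetry breaking may gain.

The value $R_{bb}$ is often reached in polynomial time. Consider for
instance the linear channel $y=b+\sigma z$, with $\sigma>0$ and standard
Gaussian patterns, for which $\cF^{2}(c)=\alpha/(\sigma^{2}+1-c^{2})$.
This is the multiuser detection problem of~\cite{Tanaka}. Approximate
message passing produces the channel of eq.~\ref{channel}, with $c$
following the iteration $c\mapsto F_{B}(\cF(c))$ from $c=0$~\cite{BM}.
Whenever eq.~\ref{saddle} has a unique solution, its clipped output
therefore comes arbitrarily close to $R_{bb}$. By theorem~\ref{binary}, a
fixed number of iterations then gives a strictly lower bit error rate than
exact maximum likelihood detection, and than every other learning rule on
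the hypercube.

\subsection{The unbiased Gaussian scenario}

Let $b$ be a centered Gaussian variable of variance $1-A$, with no labels.
Eq.~\ref{FF} gives $\cF^{2}(c)=\alpha A^{2}c^{2}/(1-Ac^{2})$, as
in~\cite{CV}. We take the prolate case $A<0$, in which learning starts
continuously at $\alpha_{G}=A^{-2}$, and write
$\alpha=(1+\Delta)\alpha_{G}$.

\begin{theorem}
\label{critical}
As $\Delta\downarrow0$,
\begin{equation}
\label{loss}
R_{pot}\leq(1+o(1))\sqrt{\frac{2\Delta}{|A|\ln(1/\Delta)}}\; .
\end{equation}
\end{theorem}

\begin{proof}
Take an admissible pair with $R=\E M\varphi>0$, and put
$r=\cF^{2}(c)=(1+\Delta)c^{2}/(1+|A|c^{2})$. Since $\tanh$ is odd and
1-Lipschitz, $\E M^{2}=\E\tanh(r+\sqrt{r}z)\leq r$. Decompose
$\varphi=aM+\varphi_{\perp}$ with $\E M\varphi_{\perp}=0$. As
$a^{2}\E M^{2}\leq1$, eq.~\ref{admissible} gives
\[
0\leq\E\varphi_{\perp}^{2}\leq a^{2}\,\E M^{2}\left(\frac{\E M^{2}}{c^{2}}-1\right)
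\leq\frac{\Delta-|A|c^{2}}{1+|A|c^{2}}\; .
\]
Hence $c^{2}\leq\Delta/|A|$, $r\leq\Delta/|A|$ and
$\E\varphi_{\perp}^{2}\leq\Delta$. Where $a|M|\geq2$ we have
$|\varphi_{\perp}|\geq1$, so this event has probability at most $\Delta$.
Define $z_{\Delta}\simeq\sqrt{2\ln(1/\Delta)}$ by
$H(z_{\Delta})=2\Delta$. With probability at least $2\Delta$ we have
$|M|\geq\tanh(\sqrt{r}z_{\Delta})$. It follows that
$a<2/\tanh(\sqrt{r}z_{\Delta})$. Since $\sqrt{r}z_{\Delta}\to0$, we
conclude that $R\leq ar\leq(2+o(1))\sqrt{r}/z_{\Delta}$.
\end{proof}

This should be compared with the leading principal component of the
patterns. Its squared cosine with $\B$ tends to
$\Delta/(1+\Delta+|A|)$~\cite{Paul,BGN}, and its part orthogonal to $\B$
is isotropic. After clipping, its absolute overlap is therefore
\begin{equation}
1-2H\left(\sqrt{\frac{\Delta}{1+|A|}}\right)\simeq
\sqrt{\frac{2\Delta}{\pi(1+|A|)}}\; .
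\end{equation}
Near the transition, ignoring the binary constraint and clipping at the
end is thus better, by a diverging factor, than imposing the constraint
with any potential at any temperature.

\subsection{Other Bayesian decisions}

We return to a general prior, alphabet and loss. A {\em Bayesian
decision\/} is a kernel which attains $L_{B}$ in eq.~\ref{LB}. We call the
decision problem {\em trivial\/} if a constant letter attains $L_{B}$.

\begin{theorem}
\label{only}
Suppose that $U$ is not linear and that the decision problem is not
trivial. Suppose also that no Bayesian decision has an average output of
the form $\varphi=aM$ with $a\neq0$. Then for every $\rho>0$ there is
$\delta>0$ such that every learning rule satisfies
\begin{equation}
\Prob\big(|R|\geq\rho\ \mbox{ and }\ L(\J)\leq L_{B}+\delta\big)\longrightarrow0\; .
\end{equation}
\end{theorem}

\begin{proof}
Assume the contrary. For each $\varepsilon>0$ there are then a rule and a
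sign such that $\pm R\geq\rho$ and $L\leq L_{B}+\varepsilon^{2}$, with a
probability that does not tend to zero. Theorem~\ref{main}, applied to the
loss $\ell\mp\varepsilon BJ$, gives an admissible pair with
\[
\E\,\ell\mp\varepsilon\,\E B\varphi\leq L_{B}+\varepsilon^{2}-\varepsilon\rho\; .
\]
Since $c\leq R_{B}$, we have $\E\,\ell\geq L_{B}$. So
$|\E B\varphi|\geq\rho-\varepsilon$ and
$\E\,\ell\leq L_{B}+C\varepsilon$. By compactness there is an admissible
pair $(c,K)$ with $\E\,\ell=L_{B}$ and $\E B\varphi\neq0$.

Suppose that $c<R_{B}$, so that $\cF(c)<\cF(R_{B})$. The channel at $c$ is
obtained from the channel at $R_{B}$ by rescaling and adding Gaussian
noise. Following this operation by $K$ gives a Bayesian decision whose
output laws, for different values of $h$, are mutually absolutely
continuous. By Fubini's theorem some letter is then optimal for almost
every $h$, and the problem is trivial. Hence $c=R_{B}$, and
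\[
R_{B}^{2}\,\E\varphi^{2}\leq(\E M\varphi)^{2}\leq\E M^{2}\,\E\varphi^{2}
=R_{B}^{2}\,\E\varphi^{2}\; .
\]
Equality in the Schwarz inequality means that $\varphi=aM$, with
$a\neq0$. This contradicts the hypothesis.
\end{proof}

In a nontrivial problem, $M$ is a continuous and strictly increasing
function of $h$. The last hypothesis of theorem~\ref{only} is then easy to
check. We give three examples, in each of which $U$ is not linear and the
problem is not trivial.

\paragraph*{Quantized weights}
Let $\cA$ be finite and $\ell=(B-J)^{2}$. The Bayesian decision rounds $M$
to the nearest letter, so $\varphi$ takes finitely many values. A rule
which trains quantized weights, and achieves a nonzero overlap, is
therefore strictly worse than quantizing the posterior mean.

\paragraph*{Transforming the components}
Let the prior be binary, let $\cA$ be finite with $0\notin\cA$, and let
$\ell=-B\sign J$. A Bayesian decision has $|\varphi|$ bounded away from
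zero, while $M$ vanishes at $h=0$. Hence a rule with finitely many levels
and a nonzero overlap does not reach $R_{bb}$ after clipping, however many
levels it has.

\paragraph*{Subset selection}
Let $\pi$ have an atom at $0$, and let $0$ be an isolated point of $\cA$.
An example is $\cA=\{0\}\cup\{\varepsilon\leq|J|\leq1/\varepsilon\}$, with
$W$ charging a fixed price for each nonzero coefficient. Let $\ell$ count
the variables which are wrongly kept or wrongly discarded. A Bayesian
decision has $\varphi=0$ on an interval of values of $h$. So no such rule
with a nonzero overlap selects variables at the Bayesian error rate. For
least squares in the linear channel with $\alpha>1$, eq.~\ref{forces}
holds automatically, because the residual contains the part of the noise
orthogonal to the columns of $X$.

\section{Conclusions}
\label{conclusions}

We have proved a bound on learning with separable cost functions which
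holds without convexity or replica symmetry. It reduces the optimization
over all potentials, penalties and temperatures to a problem with one
component and one constraint, eq.~\ref{admissible}. The proof rests on
lemma~\ref{root}, which supplies a stable center of mass for an arbitrary
Boltzmann distribution and is not specific to learning.

For binary vectors the bound confirms the picture of~\cite{CV,CVO}: the
linear case is the only one in which a potential on the hypercube attains
$R_{bb}$. The reason is more general than discreteness. A cost function
must use one and the same vector to interpret the examples and to state
its decision, and only a vector that is on average proportional to the
center of mass does the first task optimally. The proposal
of~\cite{CVO}, to seek a potential for the continuous center of mass and
to clip afterwards, is consistent with this constraint.

We do not claim that $R_{pot}$ is attained on the hypercube when $U$ is
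not linear. The exact optimum over potentials remains open, and so does
its critical exponent. Cost functions which vary with $N$, unbounded
alphabets and degenerate ground states which violate eq.~\ref{forces} are
not covered by our proof.

\section*{Appendix}

\paragraph*{The function $\cF$}
Let $\omega_{c}=cb+\sqrt{1-c^{2}}z$. For $c_{1}<c_{2}$ we can obtain
$\omega_{c_{1}}$ from $\omega_{c_{2}}$ by rescaling and adding independent
Gaussian noise. Then
\[
\cF^{2}(c_{2})-\cF^{2}(c_{1})
=\alpha\,\E\big(\E[s|\omega_{c_{2}},y]-\E[s|\omega_{c_{1}},y]\big)^{2}\geq0\; .
\]
Suppose that this vanishes. By monotonicity we may assume $c_{2}<1$. Given
$y$, the pair $(\omega_{c_{1}},\omega_{c_{2}})$ has a positive density, so
both conditional means must equal $\E[s|y]$. Gaussian convolution is
injective on finite signed measures, and hence $s=\E[s|y]$ almost surely.
Thus $\cF$ is strictly increasing unless $U$ is linear.

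The law of $(b,y,\omega_{c})$ is continuous in total variation for
$0\leq c<1$. If $s$ is bounded, $\cF^{2}/\alpha$ is the supremum of
$\E[2s\psi-\psi^{2}]$ over functions $\psi(\omega_{c},y)$ with the same
bound, so it is continuous on $[0,1)$. Truncating $s$ changes $\cF$ by at
most $\sqrt{\alpha}$ times the $L^{2}$ error, uniformly in $c$. So $\cF$
is continuous on $[0,1)$ in general. Being nondecreasing, it is upper
semicontinuous on $[0,1]$. The same arguments show that $F_{B}$ is
continuous and nondecreasing.

\paragraph*{Compactness}
Let $(c_{k},K_{k})$ be pairs with $c_{k}\to c$ and
$c_{k}^{2}\E\varphi_{k}^{2}\leq(\E B\varphi_{k})^{2}+o(1)$. We show that,
along a subsequence, the laws of $(B,J)$ converge to that of a pair
$(c,K)$ with $c^{2}\E\varphi^{2}\leq(\E B\varphi)^{2}$.

We may assume that $\cF(c_{k})\to x\leq\cF(c)$. Applying $K_{k}$ to the
observation $h=xB+z$ changes all bounded averages by $o(1)$. The joint
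laws of $(h,J)$ now have a fixed first marginal, and $\cA$ is compact.
Along a subsequence they therefore converge against all bounded functions
which are measurable in $h$ and continuous in $J$. The law of $(B,J)$ then
converges, and $\varphi_{k}$ converges weakly in $L^{2}$, so that
$\E\varphi^{2}\leq\liminf\E\varphi_{k}^{2}$. Finally, $xB+z$ can be
simulated from $\cF(c)B+z$. This preserves the law of $(B,J)$ and can only
lower $\E\varphi^{2}$. In particular, the minimum defining $L_{pot}$ is
attained.

\paragraph*{Finite alphabets}
Let $\cA$ be finite with $0\notin\cA$. Let $E_{k}\subset\mathbb{R}^{2}$ be
Borel sets such that, for every $y$ and every $C$, the Lebesgue measure of
$\{|\lambda|\leq C:(\lambda,y)\in E_{k}\}$ tends to zero. We claim that
for each $\varepsilon>0$ there is a $k$ such that, with probability
tending to one, every $\J$ has at most $2\varepsilon p$ examples with
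$(\lambda_{\mu},y_{\mu})\in E_{k}$.

By eq.~\ref{norms}, there is a $C$ such that every $\J$ has at most
$\varepsilon p$ examples with $|\lambda_{\mu}|>C$. Given $\B$ and $\J$,
the pairs $(\lambda_{\mu},y_{\mu})$ are independent, and
$\lambda=a_{1}b+a_{2}z$ with $a_{1}^{2}+a_{2}^{2}=|\J|^{2}/N$ bounded away
from zero. Condition on $y$ and on the variable with the smaller
coefficient. Since both $b$ and $z$ have densities given $y$, the
probability that $|\lambda|\leq C$ and $(\lambda,y)\in E_{k}$ is at most
some $q_{k}\to0$, uniformly in $\B$ and $\J$. The union bound
$|\cA|^{N}2^{p}q_{k}^{\varepsilon p}$ tends to zero for large $k$, which
proves the claim.

Taking $E_{k}=\{|V'|\leq1/k\}$ gives eq.~\ref{forces} when $V'\neq0$
almost everywhere. Next, let a bounded Borel function $V_{b}$ be added to
the potential, and let $V_{k}$ be its convolution in $\lambda$ with a
Gaussian of variance $1/k$. Taking
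$E_{k}=\{|V_{b}-V_{k}|>\varepsilon\}$ shows that replacing $V_{b}$ by
$V_{k}$ changes $\cH$ by $O(\varepsilon N)$, uniformly in $\J$. At
positive temperature the proof of lemma~\ref{select} does not use
smoothness, and its conclusion survives this replacement when
$\varepsilon$ is small. The rest of the proof then applies to the smoothed
potential.

\begin{thebibliography}{99}

\bibitem{WN} T.~L.~H. Watkin and J.-P. Nadal. Optimal unsupervised
learning. {\em J. Phys. A}, 27:1899, 1994.

\bibitem{KC} O.~Kinouchi and N.~Caticha. Learning algorithm that gives the
Bayes generalization limit for perceptrons. {\em Phys. Rev. E}, 54:R54,
1996.

\bibitem{VR} C.~Van den Broeck and P.~Reimann. Unsupervised learning by
examples: on-line versus off-line. {\em Phys. Rev. Lett.}, 76:2188, 1996.

\bibitem{CV} M.~Copelli and C.~Van den Broeck. Unsupervised learning of
binary vectors: a Gaussian scenario. arXiv:cond-mat/9910365, 1999.

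\bibitem{CVO} M.~Copelli, C.~Van den Broeck and M.~Opper. Bayes-optimal
performance in a discrete space. arXiv:cond-mat/9906356, 1999.

\bibitem{BBEY} D.~Bean, P.~J. Bickel, N.~El Karoui and B.~Yu. Optimal
M-estimation in high-dimensional regression. {\em Proc. Natl. Acad. Sci.
USA}, 110:14563, 2013.

\bibitem{AG} M.~Advani and S.~Ganguli. An equivalence between high
dimensional Bayes optimal inference and M-estimation. arXiv:1609.07060,
2016.

\bibitem{CM} M.~Celentano and A.~Montanari. Fundamental barriers to
high-dimensional regression with convex penalties. arXiv:1903.10603, 2019.

\bibitem{TPT} H.~Taheri, R.~Pedarsani and C.~Thrampoulidis. Fundamental
limits of ridge-regularized empirical risk minimization in high
dimensions. arXiv:2006.08917, 2020.

\bibitem{TYR} B.~Tan, A.~Yang and C.~Rush. Spectral dependence of convex
regularization: fundamental limits under right-rotationally invariant
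designs. arXiv:2608.07432, 2026.

\bibitem{VDRGK} M.~Vilucchio, Y.~Dandi, M.~Pirio Rossignol, C.~Gerbelot
and F.~Krzakala. Asymptotics of non-convex generalized linear models in
high-dimensions: a proof of the replica formula. arXiv:2502.20003, 2025.

\bibitem{MZ} A.~Montanari and K.~Zhou. Replica symmetry breaking and
algorithmic thresholds in empirical risk minimization under multi-index
model. arXiv:2606.28573, 2026.

\bibitem{OAI} OpenAI. The free energy of the Ising random perceptron.
Preprint, {\tt github.com/openai/math}, 2026.

\bibitem{Rujan} P.~Ruj\'an. Finite temperature error-correcting codes.
{\em Phys. Rev. Lett.}, 70:2968, 1993.

\bibitem{Mon} A.~Montanari. Estimating random variables from random sparse
observations. {\em Eur. Trans. Telecommun.}, 19:385, 2008.

\bibitem{LT} M.~Ledoux and M.~Talagrand. {\em Probability in Banach
Spaces}, chapter 3. Springer, 1991.

\bibitem{Cha} S.~Chatterjee. Disorder chaos and multiple valleys in spin
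glasses. arXiv:0907.3381, 2009.

\bibitem{Chen} W.-K. Chen. Disorder chaos in the Sherrington--Kirkpatrick
model with external field. {\em Ann. Probab.}, 41:3345, 2013.

\bibitem{CP} W.-K. Chen and D.~Panchenko. Some examples of quenched
self-averaging in models with Gaussian disorder. arXiv:1409.2133, 2014.

\bibitem{Eldan} R.~Eldan. A simple approach to chaos for $p$-spin models.
arXiv:2004.14885, 2020.

\bibitem{Subag} E.~Subag. Free energy landscapes in spherical spin
glasses. arXiv:1804.10576, 2018.

\bibitem{Mez} M.~M\'ezard. The space of interactions in neural networks:
Gardner's computation with the cavity method. {\em J. Phys. A}, 22:2181,
1989.

\bibitem{Tanaka} T.~Tanaka. A statistical-mechanics approach to
large-system analysis of CDMA multiuser detectors. {\em IEEE Trans. Inf.
Theory}, 48:2888, 2002.

\bibitem{BM} M.~Bayati and A.~Montanari. The dynamics of message passing
on dense graphs, with applications to compressed sensing. {\em IEEE Trans.
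Inf. Theory}, 57:764, 2011.

\bibitem{Paul} D.~Paul. Asymptotics of sample eigenstructure for a large
dimensional spiked covariance model. {\em Statist. Sinica}, 17:1617, 2007.

\bibitem{BGN} F.~Benaych-Georges and R.~R. Nadakuditi. The singular values
and vectors of low rank perturbations of large rectangular random
matrices. {\em J. Multivariate Anal.}, 111:120, 2012.

\end{thebibliography}

\end{document}
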